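# Bandwidth–latency tradeoffs for tall-skinny QR factorization of matrices stored by columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential TSQR factors an $m\times n$ matrix by moving $O(mn)$ words in $O(mn/W)$ messages, where $W$ is the size of fast memory, provided that blocks of rows are contiguous. We determine the cost when the matrix is given in column-major order, as in LAPACK. We assume exact real arithmetic and $4n^2\le W\le m$. We also assume that the algorithm is *columnwise*: it computes column $j$ of $R$ from the first $j$ columns of the input, by arbitrary smooth operations.

For any fixed integer $h\ge1$ and fixed $\varepsilon>0$, such an algorithm needs $\Omega(n^{1/h}mn/W)$ messages if it moves at most $(2h+1-\varepsilon)mn$ words. This many messages suffice with $(2h-1)mn+O(n^2)$ words. With unlimited bandwidth, the least number of messages is $\Theta((mn/W)\log n)$. We prove an analogous tradeoff for parallel columnwise algorithms.

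For algorithms that read at most $(2-\varepsilon)mn$ words, we remove the columnwise assumption. Removing it from the logarithmic bound would give a superlinear lower bound on linear circuits for the Walsh–Hadamard transform.

## 1. Introduction

An algorithm that moves $V$ words in $S$ messages spends time $\alpha S+\beta V$ communicating, where $\alpha$ is the cost of starting a message and $\beta$ is the cost of a word. On a sequential machine, a message transfers consecutive locations of slow memory to or from a fast memory of $W$ words. Hence $S\ge V/W$, and this inequality is the usual source of latency lower bounds in linear algebra [4, 10].

Demmel, Grigori, Hoemmen, and Langou [10] showed that their Tall Skinny QR (TSQR) algorithm attains this bound. It factors an $m\times n$ matrix $A=QR$ with $2mn$ words and about $2mn/W$ messages, against about $mn^2/(2W)$ messages in their model of blocked Householder QR. Their count assumes that blocks of rows are contiguous [10, §2.2]. If $A$ is stored by columns, fetching a block of rows takes $n$ messages, and the latency of TSQR grows by a factor of order $n$.

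One remedy is to rearrange the matrix first, which is known to be expensive when words may only be copied [3, 12]. But a QR algorithm need not rearrange anything. It can combine entries, replace them by Householder vectors, and discard them, and its output $R$ fits in fast memory. So the bounds for permuting do not say whether some other algorithm attains the costs of TSQR directly on column-major input.

We show that no *columnwise* algorithm does. This is the class introduced in [10, §5.3] to prove a lower bound on arithmetic: column $j$ of $R$ must be computed from columns $1,\dots,j$ of $A$. It contains Householder and Givens QR, Gram–Schmidt, CholeskyQR, and TSQR on any tree, with any conventional blocking. It excludes Strassen-like methods. We allow recomputation, changes of layout, and arbitrary smooth operations on real words.

Table 1 summarizes the sequential results. The optimal latency is a staircase function of the bandwidth, with steps at the odd multiples of $mn$.

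| Words allowed, $K\,mn$ | Least number of messages | Attained by |
|---|---|---|
| $1<K<3$ | $\Theta(n\cdot mn/W)$ | TSQR |
| $3<K<5$ | $\Theta(n^{1/2}\,mn/W)$ | one merging pass, then TSQR |
| $2h-1<K<2h+1$ | $\Theta(n^{1/h}\,mn/W)$ | $h-1$ merging passes, then TSQR |
| unlimited | $\Theta(\log n\cdot mn/W)$ | $h=\lceil\log_2 n\rceil$ |

*Table 1. Cost of computing $R$ from column-major input by a columnwise algorithm, for $4n^2\le W\le m$, fixed $K$, and $n\to\infty$. The bound obtained from $S\ge V/W$ is $\Omega(mn/W)$ in every row.*

Our contributions are the following.

- We prove the lower bounds in Table 1 (Theorem 3.2 and Corollary 3.3). The main step is Lemma 3.1. It shows that every columnwise algorithm for a sufficiently tall matrix contains a routing of almost $mn$ indivisible items, whatever arithmetic it performs.
- We prove that any algorithm with smooth operations that reads at most $(2-\varepsilon)mn$ words needs at least $\varepsilon^3mn^2/(72W)-n$ messages, if $m\ge4n/\varepsilon$ (Theorem 4.1). This needs neither the columnwise assumption nor a condition on $W$.
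- We prove the corresponding tradeoff for parallel columnwise algorithms whose input is distributed over $P_c$ processor columns, with $m\ge n^2$ (Theorem 3.4).
- We show that a bound of $\omega(mn/W)$ messages for unrestricted algorithms would imply a superlinear circuit lower bound (Proposition 4.2).

The matching algorithms combine standard techniques, and we give them in Section 2. Sections 3 and 4 contain the lower bounds. Section 5 discusses related work, and Section 6 lists open problems. Throughout, $n\ge2$, $A$ has full column rank, and $R$ has positive diagonal.

## 2. TSQR for Matrices Stored by Columns

### 2.1. Sequential algorithm

We interleave the columns by multiway merging, as in external-memory transposition [3, 12], and feed the last merge to TSQR.

**Proposition 2.1.** *Let $A$ be stored in column-major order, with $4n^2\le W\le m$. For every integer $h\ge1$, a columnwise algorithm computes $R$ with*

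$$V\le(2h-1)mn+\frac{n(n+1)}2,\qquad S\le16\,h\,n^{1/h}\,\frac{mn}{W}.$$

*Proof.* Let $k=\lceil n^{1/h}\rceil$. A *panel* is a set of consecutive columns stored contiguously by rows. Initially each column is a panel. Each of $h$ passes merges the current panels in groups of $k$, the last group possibly smaller.

To form a panel of width $w$, we process $\lfloor W/(2w)\rfloor$ rows at a time, using at most $k$ reads and one write. This takes at most $4mw/W+1\le5mw/W$ steps. Since $k+1\le3n^{1/h}$, a pass uses at most $15n^{1/h}mn/W$ messages.

The last pass forms a single panel of width $n$. Instead of writing its rows, we stack each block under the current triangular factor and apply Householder QR. One more message writes $R$. In total there are $h$ passes of reads and $h-1$ passes of writes. ∎

The arithmetic is that of sequential TSQR, so its stability is unchanged. Saving the Householder vectors adds at most $mn$ words and $O(mn/W)$ messages.

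### 2.2. Parallel algorithm

Suppose $A$ is distributed evenly over a $P_r\times P_c$ grid of $P$ processors. Assume that $P$ divides $m$, that $m/P\ge n$, and that $P_c=k^h$ for an integer $k$.

An all-to-all exchange within each processor row gives every processor $m/P$ complete rows. The radix-$k$ algorithm of Bruck et al. [9] does this in $h$ stages, each of which corrects one digit of the destination. A stage takes $k-1$ rounds, during which a processor receives fewer than $mn/P$ words in total. Following this with parallel TSQR gives

$$\text{words received per processor}\le h\,\frac{mn}P+O(n^2\log P),\qquad \text{rounds}\le hP_c^{1/h}+\lceil\log_2P\rceil. \tag{2.1}$$

## 3. Lower Bounds for Columnwise Algorithms

### 3.1. Model of computation

A memory cell holds a real number. Fast memory has $W$ cells, and slow memory is an unbounded array. Initially $A$ occupies $mn$ consecutive slow cells in column-major order, and all other cells are zero. There are two kinds of instruction.

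- A *message* copies $\ell$ consecutive slow cells to any $\ell$ fast cells (a read), or the reverse (a write), where $1\le\ell\le W$.
- An *operation* stores in a fast cell a twice continuously differentiable function of any collection of fast cells. Operations are free.

An *algorithm* is a finite sequence of instructions that writes the entries of $R$ to slow memory, correctly for all $A$ in some nonempty open set. Since $\|Re_j\|_2=\|Ae_j\|_2$, every entry of $A$ must be read, so $V\ge mn$.

This definition also covers the worst case of a program of bounded length that branches on comparisons. At each comparison, either the two values agree throughout the current open set, or we can shrink the set so that their order is constant.

We view an algorithm as a directed acyclic graph of *values*. Each copy has an edge from its original, and each result has an edge from each operand. An entry in column $j$ of $A$ has *label* $j$, and a constant has label $0$. Every other value has the largest label of its predecessors. The algorithm is **columnwise** if each output $r_{ij}$ has label at most $j$.

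### 3.2. From parameter counting to disjoint paths

To treat both kinds of machine together, we partition the operations into *sites*. A site will be an interval of time in the sequential case and a processor in the parallel case. Each site has a set of values called its *imports*, and these sets are pairwise disjoint. We require that every operand of an operation be an import of the operation's site or the result of another operation at that site. All results at a site are therefore functions of its imports.

The idea of the next lemma is as follows. Column $j$ is multiplied by a matrix with about $mj$ independent parameters, and a site can supply no more parameters than it has imports. Few sites can hold a large share of column $j$, too few to supply all the parameters. So almost all of the column must travel to sites that hold only a small share of it.

**Lemma 3.1.** *Suppose a columnwise algorithm has $\Phi$ sites, each with at most $E$ imports. Let $0<\eta<1$, assume $n\ge1/\eta$ and $m\ge n/\eta$, and put*

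$$\lambda=\frac{\Phi E^2}{\eta^2mn^2}.$$

*Then there are at least $(1-4\eta)mn$ vertex-disjoint directed paths, each from an entry of $A$ to an import, such that at most $\lambda$ paths from any one column end at any one site.*

*Proof.* Call a site *heavy for $j$* if more than $\lambda$ of its imports have label $j$, and *light for $j$* otherwise. Let $H_j$ be the number of sites that are heavy for $j$. A site is heavy for at most $E/\lambda$ columns, so

$$\sum_jH_j\le\Phi E/\lambda. \tag{3.1}$$

Fix $j\ge2$. Let $G_j$ be the subgraph on the values of label $j$. Let $T_j$ be the set of imports of label $j$ at sites that are light for $j$. Let $p_j$ be the largest number of vertex-disjoint paths in $G_j$ from column $j$ of $A$ to $T_j$. By Menger's theorem, some set $C$ of $p_j$ vertices meets every such path. We claim that

$$(j-1)\left(m-\frac j2\right)\le EH_j+(j-1)p_j. \tag{3.2}$$

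Let the first $j-1$ columns $\bar A$ vary near an input on which the algorithm is correct, and hold the other columns fixed. Let $\bar Q$ be the orthonormal factor of $\bar A$. Since $R(1{:}j-1,\,j)=\bar Q^TAe_j$, we have

$$\bar Q^T=\left(\frac{\partial r_{ij}}{\partial a_{tj}}\right)_{1\le i<j,\ 1\le t\le m}.$$

Weight each edge of the graph by the partial derivative of its head with respect to its tail, so that a copy edge has weight one. By the chain rule, $\partial r_{ij}/\partial a_{tj}$ is the sum, over paths from $a_{tj}$ to $r_{ij}$, of the products of the weights. Labels do not decrease along a path, and the algorithm is columnwise. Hence all these paths lie in $G_j$.

Splitting each path at its first vertex in $C$, if it has one, gives

$$\bar Q^T=F_0+F_1F_2. \tag{3.3}$$

Here $F_0$ sums over paths that avoid $C$. The $p_j\times m$ matrix $F_2$ sums over paths from column $j$ to $C$ that meet $C$ only at their last vertex. The $(j-1)\times p_j$ matrix $F_1$ sums over all paths from $C$ to the outputs.

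Consider an edge of a path counted in $F_0$ or $F_2$, and suppose it enters an operation at site $\phi$. Follow the path backwards from the tail of this edge. Since the path starts at an entry of $A$, we reach an import of $\phi$. This import has label $j$, and the path up to and including it avoids $C$. It is therefore not in $T_j$, so $\phi$ is heavy for $j$.

It follows that $F_0$ and $F_2$ are continuously differentiable functions of the imports of the heavy sites, of which there are at most $EH_j$. By (3.3), the map $\bar A\mapsto\bar Q$ factors differentiably through these numbers and the $(j-1)p_j$ entries of $F_1$. Its derivative thus has rank at most the right side of (3.2).

On the other hand, $(\bar Q,\bar R)\mapsto\bar Q\bar R$ is a diffeomorphism onto the $m\times(j-1)$ matrices of full rank. So the derivative of $\bar A\mapsto\bar Q$ has rank equal to the dimension of the Stiefel manifold, which is the left side of (3.2). This proves the claim.

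Paths for different columns are disjoint, because their labels differ. We sum over the at least $n-\eta n-1$ columns with $j-1\ge\eta n$. By (3.1) and (3.2),

$$\sum_jp_j\ \ge\ m(n-\eta n-1)-\frac{n^2}2-\frac{\Phi E^2}{\lambda\eta n}\ \ge\ (1-4\eta)mn.$$

A path from column $j$ ends at a site that is light for $j$, and such a site has at most $\lambda$ imports of label $j$. ∎

### 3.3. Sequential lower bounds

We now follow these paths through memory. If few words are moved, many paths are read only a few times. If messages are long, each read draws on only a few earlier locations. A site can then be reached from only a few columns, which Lemma 3.1 forbids.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $A$ be stored in column-major order, with $4n^2\le W\le m$. Let $h\ge1$ be an integer and $0<\delta<1$. If a columnwise algorithm moves $V\le(1-\delta)(2h+1)mn$ words, then*

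$$S\ \ge\ c\,\delta^5\,n^{1/h}\,\frac VW.$$

*Proof.* If $n<8/\delta$, the claim follows from $S\ge V/W$, provided $c\le1/8$. So assume $n\ge8/\delta$. The size conditions of Lemma 3.1 then hold with $\eta=\delta/8$. Note that $mn\le V\le3hmn$. Put

$$B=\lfloor V/S\rfloor,\qquad \kappa=W/B.$$

Then $1\le B\le W$ and $S\ge V/(2B)=\kappa V/(2W)$. It suffices to bound $\kappa$ from below.

*Phases.* Give a message of length $\ell$ the charge $\ell+B\le2W$. The total charge is at most $2V$. Divide the instructions into *phases*, ending a phase as soon as its charge reaches $W$. Every phase has charge less than $3W$, and the number of phases satisfies

$$\Phi\le2V/W+1\le3V/W.$$

At the start of each phase, replace every value in fast memory by a fresh copy. This is only bookkeeping in the graph. The phases are our sites. The imports of a phase are its initial $W$ values and the values it reads. We may take $E=4W$, so $\Phi E\le12V$ and

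$$\Phi\lambda=\frac{(\Phi E)^2}{\eta^2mn^2}\le\left(\frac{288h}{\delta}\right)^2m. \tag{3.4}$$

*Pages.* Divide slow memory into *pages* of $B$ consecutive cells. A message of length $\ell$ touches at most $\ell/B+2\le2(\ell+B)/B$ pages. A write creates a new *version* of each page it touches. The cells of that page that are not overwritten receive fresh copies of their values. From the bounds on the charge:

- a phase reads from at most $6\kappa$ page versions;
- the versions created by all the writes contain at most $4V$ values.

Every value now belongs to one phase or one page version. An edge between two different such objects is a *crossing*. There are four kinds:

- a *carry*, from a phase to the next phase;
- a *keep*, from a version to the next version of the same page;
- a *read*, from a version to a phase;
- a *write*, to a version from the phase that created it.

*Many paths are short.* Take the at least $(1-\delta/2)mn$ paths of Lemma 3.1. Each starts in slow memory and ends in a phase, so a path with $\rho$ reads has $\rho-1$ writes. The graph has only $V$ read and write edges, and the paths are disjoint. Hence at most $V/(2h+1)\le(1-\delta)mn$ paths have more than $h$ reads.

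Every crossing ends at an import or at a value in a version created by a write. So the paths contain at most $12V+4V\le48hmn$ crossings in total. At most $\delta mn/4$ of them have more than $L=192h/\delta$ crossings.

Call a path *short* if it has at most $h$ reads and at most $L$ crossings. We have shown that at least $\delta mn/4$ paths are short.

*Short paths have few origins.* Fix a phase, and trace backwards a short path that ends there. We see some carries, a read, some keeps, a write, some carries, and so on, until we reach an initial page.

A backward carry, keep, or write has only one possible destination. A backward read has at most $6\kappa$. If there are $\rho$ reads, the initial page is therefore determined by $\rho$ such choices and by the lengths of the $2\rho$ runs of carries and keeps. These lengths are nonnegative and sum to at most $L$. The number of possible initial pages is at most

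$$\sum_{\rho=1}^h\binom{\lfloor L\rfloor+2\rho}{2\rho}(6\kappa)^\rho\ \le\ h\left(\frac{e(L+2h)}{2h}\right)^{2h}(6\kappa)^h\ \le\ h\left(\frac{264}\delta\right)^{2h}(6\kappa)^h.$$

An initial page meets at most two columns, since $B\le m$. Each column sends at most $\lambda$ paths to the given phase. Summing over the phases gives

$$\frac{\delta mn}4\ \le\ \Phi\lambda\cdot2h\left(\frac{264}\delta\right)^{2h}(6\kappa)^h.$$

By (3.4),

$$n\ \le\ \frac{8\cdot288^2\,h^3}{\delta^3}\left(\frac{6\cdot264^2\,\kappa}{\delta^2}\right)^h.$$

Take $h$-th roots. The quantity $(8\cdot288^2h^3)^{1/h}$ is bounded by an absolute constant, and $\delta^{-3/h}\le\delta^{-3}$. Thus $\kappa\ge2c\,\delta^5n^{1/h}$ for an absolute constant $c>0$. ∎

**Corollary 3.3.** *For columnwise algorithms on column-major input, with $4n^2\le W\le m$, the following hold.*

1. *For any fixed integer $h\ge1$ and fixed $\varepsilon>0$, moving at most $(2h+1-\varepsilon)mn$ words requires $\Omega(n^{1/h}mn/W)$ messages.*
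2. *For all $\alpha,\beta>0$, the least communication time is, within absolute constant factors,*
$$mn\cdot\min_{h=1,2,\dots}\ h\left(\beta+\frac{\alpha\,n^{1/h}}W\right).$$
3. *The least number of messages is $\Theta((mn/W)\log n)$.*

*Proof.* For part 1 we may assume $\varepsilon\le1$. Take $\delta=\varepsilon/(2h+1)$ and use $V\ge mn$.

For the other parts, apply the theorem to a given algorithm with $h=\lceil V/(mn)\rceil$ and $\delta=1/2$. This gives $V\ge hmn/2$ and $S=\Omega(hn^{1/h}mn/W)$. Proposition 2.1, with the same $h$, matches both costs within absolute constants, which proves part 2.

Part 3 follows because $hn^{1/h}\ge\ln n$ for every $h$, while $h=\lceil\log_2n\rceil$ gives $hn^{1/h}=O(\log n)$. ∎

Together with Proposition 2.1, this establishes Table 1. In particular, no columnwise algorithm attains the latency bound $O(mn/W)$ in this setting, however many words it moves.

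The layout entered the proof of Theorem 3.2 only through the number of columns that a page meets. If any $W$ consecutive cells initially hold entries from at most $b$ columns, the theorem holds with $(n/b)^{1/h}$ in place of $n^{1/h}$. This covers tiled layouts stored one block column after another.

### 3.4. Parallel lower bounds

Now there are $P$ processors with unlimited local memory. Each starts with $mn/P$ entries of $A$, which lie in $n/P_c$ columns. Communication proceeds in *rounds*. In a round, each processor sends at most one message and then receives at most one, of any length. Operations and labels are as in Section 3.1, and the entries of $R$ may end up on any processors.

**Theorem 3.4.** *There is an absolute constant $c'>0$ with the following property. Let $m\ge n^2$ and $0<\delta<1$, and let $h$ be an integer with $1\le h\le\log_2P_c$. Suppose that in a columnwise algorithm every processor receives at most $(1-\delta)(h+1)mn/P$ words. Then the number of rounds satisfies*

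$$S\ \ge\ c'\,\delta^3\,h\,P_c^{1/h}.$$

*Proof.* The output $r_{nn}$ is the distance from the last column to the span of the others. It depends on every column, and by analyticity it does so on every open set. After $S$ rounds a value depends on the inputs of at most $2^S$ processors. Hence $S\ge\log_2P_c\ge h$. Since $P_c\le n$, this proves the claim when $n<8/\delta$.

Otherwise apply Lemma 3.1 with $\eta=\delta/8$. The sites are the processors, and the imports of a processor are its initial entries and the words it receives. We may take $E=3hmn/P$, which gives $P\lambda=576h^2m/\delta^2$.

At most $(1-\delta)(h+1)mn$ words are received in total. So at most $(1-\delta)mn$ paths travel in more than $h$ messages, and at least $\delta mn/2$ paths travel in at most $h$.

A processor hears from at most one sender in each round. The processor where a path starts is therefore determined by the processor where it ends and the set of rounds in which it travels. For a given final processor, this leaves at most $\sum_{i\le h}\binom Si\le(eS/h)^h$ initial processors, each holding entries from $n/P_c$ columns. Thus

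$$\frac{\delta mn}2\ \le\ P\lambda\cdot\frac n{P_c}\left(\frac{eS}h\right)^h.$$

This says that $P_c\le1152\,h^2\delta^{-3}(eS/h)^h$, and the claim follows by taking $h$-th roots. ∎

Compare this with (2.1) when $m\gg nP\log P$. The parallel staircase has its steps at the integer multiples of $mn/P$, and the round counts agree up to constants and the additive term $\log_2P$. In a one-dimensional column layout, where $P_c=P$, a columnwise algorithm with $O(\log P)$ rounds must deliver $\Omega((mn/P)\log P)$ words to some processor.

## 4. Lower Bounds for Unrestricted Algorithms

We return to the sequential model of Section 3.1 and drop the columnwise assumption. Strassen-like methods and arbitrary smooth encodings of the matrix are now allowed.

### 4.1. Algorithms that read the matrix less than twice

We treat intervals of time as separate parties, which communicate through memory. If the matrix is read less than twice, they communicate fewer than $mn$ words. The input can then be perturbed without changing anything they communicate. Perturbations that are invisible in this way must be mutually orthogonal, and this forces the intervals to read from many columns.

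**Theorem 4.1.** *Let $A$ be stored in column-major order, let $0<\varepsilon\le1$, and assume $m\ge4n/\varepsilon$. Any algorithm in the model of Section 3.1 that reads at most $(2-\varepsilon)mn$ words uses at least*

$$\frac{\varepsilon^3}{72}\cdot\frac{mn^2}W-n$$

*read messages, however many words it writes.*

*Proof.* Divide the instructions into *epochs*, ending an epoch as soon as it has read at least $8W/\varepsilon$ words. Every epoch reads at most $9W/\varepsilon$ words, and there are at most $\varepsilon mn/(4W)$ boundaries between epochs.

An entry of $A$ is *private* to an epoch if the original in slow memory is read exactly once, in that epoch. All other entries are read at least twice, and we call them *shared*. Let the *transcript* $\tau(A)$ list

1. the shared entries;
2. every word read that is not an original entry of $A$;
3. the contents of fast memory at every boundary;
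4. the entries of $R$ on and above the diagonal.

The first reads of the entries of $A$ account for $mn$ words. So items 1 and 2 together have length at most $(1-\varepsilon)mn$. Items 3 and 4 each have length at most $\varepsilon mn/4$. The transcript therefore has length at most $(1-\varepsilon/2)mn$.

Restrict the inputs to an open box on which the algorithm is correct. Choose $A_0$ in the box where the derivative of $\tau$ has maximum rank, and let $\mathcal L$ be the set of inputs in the box with transcript $\tau(A_0)$. By the constant rank theorem, $\mathcal L$ is, near $A_0$, a manifold of dimension at least $\varepsilon mn/2$.

The set $\mathcal L$ is closed under the following mixing. Choose $A^{(\phi)}\in\mathcal L$ for each epoch $\phi$. Form the matrix that takes the entries private to each $\phi$ from $A^{(\phi)}$, and its shared entries from $A_0$. We claim that during epoch $\phi$, fast memory has the same contents on this input as on $A^{(\phi)}$.

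This follows by induction on the instructions. An original entry read in epoch $\phi$ is the same for both inputs. Any other word that enters the epoch is part of the transcript, and it is an initial zero or was produced earlier, in some epoch $\psi$. In the second case it has, by induction, the value it has on $A^{(\psi)}$, and that value is common to all of $\mathcal L$. The same reasoning applies to the outputs. So the mixed matrix lies in $\mathcal L$.

Let $\mathcal K_\phi$ be the span of the matrices $X$ that are supported on the entries private to $\phi$ and satisfy $A_0+X\in\mathcal L$. Put $d_\phi=\dim\mathcal K_\phi$. Mixing with $A_0$ shows that $\mathcal L\subseteq A_0+\sum_\phi\mathcal K_\phi$. Hence

$$\sum_\phi d_\phi\ge\frac{\varepsilon mn}2,\qquad d_\phi\le\frac{9W}\varepsilon. \tag{4.1}$$

Let $X$ and $Y$ be such generators for two different epochs. The matrices $A_0$, $A_0+X$, $A_0+Y$, and $A_0+X+Y$ all lie in $\mathcal L$, so they have the same Gram matrix $R^TR$. The alternating sum of the four Gram matrices gives

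$$X^TY+Y^TX=0.$$

This identity extends to the spans. Consequently, for every $z\in\mathbb R^n$, the subspaces $\mathcal K_\phi z=\{Xz:X\in\mathcal K_\phi\}$ of $\mathbb R^m$ are mutually orthogonal.

Ignore the epochs with $d_\phi=0$. Let $c_\phi$ be the number of columns that contain an entry private to $\phi$. For one of these columns, say column $i$, we have $\dim\mathcal K_\phi e_i\ge d_\phi/c_\phi$. A minor of the map $X\mapsto Xz$ on $\mathcal K_\phi$ is a polynomial in $z$, so $\dim\mathcal K_\phi z\ge d_\phi/c_\phi$ for almost every $z$. Choosing one $z$ that works for all epochs, we obtain

$$\sum_\phi\frac{d_\phi}{c_\phi}\le m.$$

By (4.1) and the Cauchy–Schwarz inequality,

$$\left(\frac{\varepsilon mn}2\right)^2\le\left(\sum_\phi\frac{d_\phi}{c_\phi}\right)\left(\sum_\phi d_\phi c_\phi\right)\le\frac{9Wm}\varepsilon\sum_\phi c_\phi.$$

Thus $\sum_\phi c_\phi\ge\varepsilon^3mn^2/(36W)$. A read of length $\ell$ meets at most $\ell/m+2$ columns. If there are $S_r$ read messages, then $\sum_\phi c_\phi\le2n+2S_r$, and the theorem follows. ∎

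The threshold $2mn$ is sharp. When $4n^2\le W\le m$, Proposition 2.1 with $h=2$ reads exactly $2mn$ words and uses $O(mn^{3/2}/W)$ messages.

Taking $\varepsilon=1$ covers every algorithm that, like TSQR, reads the matrix once. If $mn\ge144W$, such an algorithm needs at least $mn^2/(144W)$ messages on column-major input. This is the same order as the count for blocked Householder QR in [10]. Thus the bandwidth advantage of TSQR carries over to this layout, but no one-pass algorithm retains its latency advantage.

### 4.2. An obstacle to stronger bounds

Let $n$ be a power of two. Let $L(n)$ be the least number of gates in a linear circuit for the Walsh–Hadamard transform of order $n$, where a gate forms any real linear combination of two values. Then $n\le L(n)\le n\log_2n$. To our knowledge, no superlinear lower bound is known.

**Proposition 4.2.** *Let $A$ be stored in column-major order, with $4n^2\le W\le m$, where $n$ is a power of two that divides $m$. Then some algorithm, not necessarily columnwise, computes $R$ with $O(L(n)\,m/W)$ messages.*

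*Proof.* Divide the rows into $O(m/W)$ slabs of $n\lfloor W/(3n)\rfloor$ rows, the last possibly shorter. A slab consists of $n$ contiguous column segments, and it is a stack of $n\times n$ blocks. We transpose every block. Each segment then contains complete rows of $A$ and can be fed to TSQR with one message.

Index the rows and columns of a block by $t,i\in\{0,1\}^{\log_2n}$. Transposition is the result of the three successive substitutions

$$X(t,i)\leftarrow X(t\oplus i,\,i),\qquad X(t,i)\leftarrow X(t,\,i\oplus t),\qquad X(t,i)\leftarrow X(t\oplus i,\,i).$$

The first and third act within segments. For the second, we apply the Walsh–Hadamard transform along $i$, multiply entry $(t,i)$ by $(-1)^{t\cdot i}/n$, and transform again. The multiplication also acts within segments.

Each step that acts within segments costs $2n$ messages per slab. Each gate of a transform can be applied to whole segments with two reads and one write. So a slab costs $O(L(n))$ messages. ∎

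A lower bound of $\omega(mn/W)$ messages for unrestricted algorithms would therefore prove $L(n)=\omega(n)$. Part 3 of Corollary 3.3, without the columnwise assumption, would prove $L(n)=\Omega(n\log n)$.

## 5. Related Work

Demmel et al. [10] and Ballard et al. [4] derive latency lower bounds for QR by dividing a bandwidth bound by the memory size. Both note that attaining these bounds requires suitable data structures. Ballard et al. [6] reduce the latency of Gaussian elimination by changing the layout during the computation. Eyraud-Dubois et al. [11] strengthen the bandwidth bounds for particular Gram–Schmidt and Householder programs. We know of no earlier lower bound for QR that accounts for the contiguity of messages.

In the parallel case, Solomonik et al. [14] prove tradeoffs between synchronization and bandwidth for given dependency graphs. Ballard et al. [5] give QR algorithms that trade one cost for the other. Those tradeoffs come from dependencies within a factorization, whereas Theorem 3.4 concerns the distribution of its input.

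The closest lower bounds are for moving indivisible items. They include those of Floyd [12] and Aggarwal and Vitter [3] for transposition, and those of Bruck et al. [9] for all-to-all exchange. Bender et al. [8] prove bounds that depend on the layout for sparse matrix–vector multiplication over a semiring. Our counting of routes is in the spirit of these arguments. The new ingredient is Lemma 3.1, which produces indivisible items from a computation with arbitrary smooth arithmetic and a small output.

That lemma combines two older ideas. Counting the parameters of the Stiefel manifold is how [10, §5.3] bounds the number of multiplications. Deducing disjoint paths from an algebraic rank condition goes back to Valiant [15]. Communication of smooth functions of real data was studied by Abelson [1] and in [10, §4]. The mixing step in Theorem 4.1 is the rectangle property familiar from communication complexity [16]. Dividing a sequential computation into communicating intervals is a standard device in time–space lower bounds; see, for example, [7].

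Adler et al. [2] relate lower bounds for transposition with coding to the network coding conjecture. Harvey and van der Hoeven [13] reduce transposition to integer multiplication by way of Fourier transforms. Proposition 4.2 is a simple reduction of the same kind.

## 6. Conclusions and Open Problems

For columnwise algorithms and $4n^2\le W\le m$, the latency of TSQR cannot be attained on column-major input. Rearranging the matrix and then running TSQR is optimal within constant factors for all values of $\alpha$ and $\beta$. The bandwidths at which the order of the latency drops are exactly the odd multiples of $mn$. We have made no attempt to improve the constant in Theorem 3.2, which is very small.

Three questions remain. First, does the second step of the staircase hold for unrestricted algorithms? That is, does reading at most $(3-\varepsilon)mn$ words force $\Omega(mn^{3/2}/W)$ messages? Second, when $m<W$ a message can contain several whole columns. Theorem 4.1 still applies, but we have not determined the rest of the tradeoff in that range. Third, our bounds concern exact computation with real words. A random sketch of $A$ can be formed one column at a time with long messages, and it yields a rough approximation to $R$. It would be useful to know the accuracy at which the cost of the layout begins to appear.
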